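# Radan with Fixed Parameters on product manifolds: optimal regret and the exact convergence region

Claude

*Autonomous unpublished manuscript*

## Abstract

**We determine for which fixed parameters the Radan optimizer converges.** Yuan, Liu and Nie introduced Radan for clustering on product manifolds and bounded its regret on a geodesically convex objective. Their bound contains a term of order $\sqrt{T\log T}$ and assumes bounded iterates. It gives convergence only when $\beta_{1t},\beta_{2t}$ decay and $\beta_{3t}=1-1/t$, whereas in practice all three parameters are constant. For the same recursion with constant parameters in an explicit region $\Omega$, we prove regret $\mathcal O(GD\sqrt{\zeta T})$. This order is optimal among deterministic first-order methods, including the curvature factor $\zeta$. For suitable learning rates, we also prove that the iterates stay bounded without projection. **The region is exact:** at every other constant triple, Radan stalls away from the optimum or leaves every bounded set on some convex Lipschitz objectives.

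## 1 Introduction

Products of hyperbolic, spherical and Euclidean spaces are used to represent data with mixed structure. To cluster such data, Yuan, Liu and Nie [1] minimize a fuzzy K-Means loss with Radan, a Riemannian version of Adan [2]. Their main theorem [1, Theorem 3.1] concerns one geodesically convex function $f$ and the regret
$$R_T=\sum_{t=1}^T\big(f(y_t)-f(y^*)\big).$$
For learning rate $\eta/\sqrt t$ and $\beta_{3t}=1-1/t$, it has the form
$$R_T=\mathcal O\Big(\zeta\sqrt{T(1+\log T)}+\sum_{t\le T}\beta_{2t}+\sum_{t\le T}\sqrt t\,\beta_{1t}\Big).\tag{1}$$

As the authors point out, their experiments use fixed parameters instead. The two sums in (1) then have orders $T$ and $T^{3/2}$. The analysis of Riemannian Adam-type methods in [3] also needs decaying momentum.

In Euclidean space, Alacaoglu et al. [4] showed how to keep the first momentum parameter constant when the effective step size is nonincreasing. A constant $\beta_3$ destroys this monotonicity. Against a varying sequence of losses the obstacle is real, since projected Adam and Adan can then have linear regret [5, 6]. A proof for constant $\beta_3$ must therefore use the fact that the objective is fixed.

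Our proof uses it through a sign. Every gradient has a nonnegative inner product with the direction away from $y^*$, so we can work with the total weight that all later updates give to one gradient. Radan's gradient-difference term can make this weight negative, and we find exactly when it does. The contributions are as follows.

- We prove $R_T=\mathcal O(GD\sqrt{\zeta T})$ with all three parameters constant (Theorem 3.1). The logarithm and both sums in (1) disappear, and the order matches the lower bounds of [7, 8].
- We give learning rates for which boundedness of the iterates is a conclusion. When the minimizer is unique, the iterates converge to it and the leading regret constant is free of curvature and diameter (Theorem 3.2).
- We show that the parameter region cannot be enlarged (Theorem 3.3 and Corollary 3.4). It contains every parameter setting used in [1].

## 2 Preliminaries

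### 2.1 Notations

Let $\mathcal M$ be a complete Riemannian manifold with distance $d$, exponential map $\mathrm{Exp}$ and logarithmic map $\mathrm{Log}$. Let $B$ be the closed ball of radius $D$ about $y^*$, and put $\Phi=\frac12d^2(\cdot,y^*)$. The parameters are $\beta_1,\beta_2\in[0,1)$ and $\beta_3\in(0,1)$. We write
$$\beta=(\beta_1,\beta_2,\beta_3),\qquad q=\sqrt{\beta_3},\qquad \rho=1/q .$$
Learning rates $\eta_t>0$ are *admissible* if $\eta_t$ is nonincreasing and $\sqrt t\,\eta_t$ is nondecreasing. Constant rates and $\eta/\sqrt t$ are both admissible.

### 2.2 Convex Objectives on Product Manifolds

**Assumption 1.** The ball $B$ does not meet the cut locus of $y^*$, and $\|\mathrm{Hess}\,\Phi\|\le\zeta$ on $B$.

Necessarily $\zeta\ge1$. Consider a product of Hadamard manifolds of sectional curvature at least $-\kappa$ and spheres of sectional curvature at most $\kappa_+$. By Hessian comparison in each component, Assumption 1 holds with the usual factor $\zeta=\sqrt\kappa D\coth(\sqrt\kappa D)$ whenever $D\le\pi/(2\sqrt{\kappa_+})$. Without spherical components, $D$ is arbitrary.

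**Assumption 2.** The function $f$ is continuous on $B$ and attains its minimum over $B$ at $y^*$. Every gradient or subgradient $g$ used at a point $y\in B$ satisfies $\|g\|\le G$ and
$$f(\mathrm{Exp}_y\xi)\ge f(y)+\langle g,\xi\rangle$$
whenever the segment $\mathrm{Exp}_y([0,1]\xi)$ lies in $B$.

This is geodesic convexity with bounded gradients. Nothing is required outside $B$.

### 2.3 Radan

Start from $m_0=v_0=g_0=0$ and $n_0=0$. Let $g_t$ be the gradient at $y_t$, and let $\varphi$ be parallel transport along the preceding step. Radan is the recursion
$$\begin{cases}
m_t=\beta_1\varphi(m_{t-1})+(1-\beta_1)g_t\\
v_t=\beta_2\varphi(v_{t-1})+(1-\beta_2)(g_t-\varphi(g_{t-1}))\\
z_t=g_t+\beta_2(g_t-\varphi(g_{t-1}))\\
n_t=\beta_3n_{t-1}+(1-\beta_3)\|z_t\|^2\\
u_t=m_t+\beta_2v_t,\qquad \alpha_t=\eta_t/(\sqrt{n_t}+\epsilon)\\
y_{t+1}=\mathrm{Exp}_{y_t}(-\alpha_tu_t).
\end{cases}\tag{2}$$
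Any $\epsilon\ge0$ is allowed. We assume $g_1\ne0$, since otherwise $y_1$ is already optimal. The *path* is the union of the geodesic segments traversed. For $\beta_2=0$, (2) is Riemannian Adam (Radam).

The proof of (1) in [1, Appendix A.1] treats this recursion, with a single scalar $n_t$ and $\epsilon=0$. The variant in [1] with one second moment per component is considered in Section 3.4. Further related work is discussed in Appendix B.

## 3 Our results

### 3.1 The Parameter Region

Identify the tangent spaces along the path by parallel transport. Then $u_t=\sum_{k<t}h_kg_{t-k}$, where
$$h_0=1-\beta_1+\beta_2(1-\beta_2),\qquad h_k=(1-\beta_1)\beta_1^k-(1-\beta_2)^2\beta_2^k\quad(k\ge1).\tag{3}$$
The generating function of these weights is
$$H(\xi)=\sum_{k\ge0}h_k\xi^k=\frac{1-\beta_1}{1-\beta_1\xi}+\frac{\beta_2(1-\beta_2)(1-\xi)}{1-\beta_2\xi},\qquad H(1)=1.$$
The step size $\alpha_t$ can grow by at most a factor $\rho$ per iteration. This leads to the condition $H(\rho)\ge0$, that is, to the region
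$$\Omega=\Big\{\beta:\ \max(\beta_1,\beta_2)<q,\quad \frac{q(1-\beta_1)}{q-\beta_1}\ \ge\ \frac{\beta_2(1-\beta_2)(1-q)}{q-\beta_2}\Big\}.\tag{4}$$

A simple sufficient condition is $\beta_1^2<\beta_3$ together with $\beta_2\le\beta_3$. The left fraction in (4) is then at least $1$. The right fraction increases with $\beta_2$, so it is at most $q(1-q^2)<1$. Hence $\Omega$ contains the Radan settings $(0.7,0.99,0.99)$, $(0.7,0.999,0.999)$ and $(0.98,0.92,0.99)$ of [1], and its Radam setting $(0.99,0,0.999)$.

### 3.2 Regret and Convergence

Put $\bar G=(1+2\beta_2)G+\epsilon$. For $\beta\in\Omega$, define the following positive finite constants, which depend only on $\beta$:
$$\sigma=(1-q)h_0,\qquad A=\frac1{\sqrt{1-\beta_3}\,(1+\beta_2-\beta_2\rho)},\qquad \Lambda=A\sum_{k\ge0}(k+1)|h_k|\rho^k .$$

**Theorem 3.1.** *Let $\beta\in\Omega$, let the learning rates be admissible, and let Assumptions 1 and 2 hold. If the first $T$ segments of the path lie in $B$, then*
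$$R_T\le\frac{\bar G}{\sigma}\Big(\frac{D^2}{2\eta_T}+2\zeta\Lambda^2\sum_{t=1}^T\eta_t\Big).\tag{5}$$
*In particular, $\eta_t=\eta/\sqrt t$ gives $R_T=\mathcal O(\sqrt T)$ for every $\eta>0$, and $\eta=D/(2\Lambda\sqrt\zeta)$ gives*
$$R_T\le\frac{3\Lambda}{\sigma}\,\bar GD\sqrt{\zeta T}.$$

Appendix A.1 contains the proof. Like (1), this theorem assumes that the run stays in a bounded domain. Radan has no projection that would enforce this, so we also give conditions that can be checked before the run.

**Theorem 3.2.** *Let $\beta\in\Omega$, and let Assumptions 1 and 2 hold.*

*(a) Suppose that $d(y_1,y^*)\le D/2$ and $\eta_t\equiv D/(4\Lambda\sqrt{\zeta T})$. Then the first $T$ segments lie in $B$, and*
$$R_T\le\frac\Lambda\sigma\,\bar GD\sqrt{\zeta T}.$$

*(b) Suppose that $y^*$ is the only minimizer in $B$ and $\eta_t=\eta/\sqrt t$. If $d(y_1,y^*)\le D/2$ and $\eta$ is small enough, the whole path lies in $B$. For any $\eta$ such that the whole path lies in $B$,*
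$$y_t\to y^*\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{R_T}{\sqrt T}\le\frac{4\Lambda^2}{\sigma}\,\bar G\eta .$$

The proof is given in Appendix A.2.

Part (a) has the best possible order. Consider $G$-Lipschitz geodesically convex functions on hyperbolic spaces of curvature $-1$ and arbitrary dimension, with a minimizer within distance $r$ of the starting point. For $0<\varepsilon\le1/64$, every deterministic first-order method needs at least $r\coth r/(260\varepsilon^2)$ queries in the worst case to reach accuracy $\varepsilon Gr$ [7, Theorem 3.1]. The same order was obtained independently in [8]. With $D=2r$ and $\epsilon\le G$, part (a) shows that the best Radan iterate reaches this accuracy within $\mathcal O(r\coth r/\varepsilon^2)$ steps.

### 3.3 Failure outside the Region

The next theorem covers every triple outside $\Omega$. Its examples are Euclidean.

**Theorem 3.3.** *Let $\beta\notin\Omega$ and $\epsilon=0$. There are $c,C>0$, depending only on $\beta$, such that the following holds for all $T\ge C$ and all admissible learning rates with $\eta_1\le1$.*

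*(a) If $\beta_2>\beta_1$, there are a $C^\infty$ convex 1-Lipschitz function on $\mathbb R^{T+1}$, a minimizer $y^*$ and a starting point such that*
$$f(y_t)-f(y^*)\ge c\quad\text{and}\quad\|y_t-y^*\|^2\le C\Big(1+\sum_{j\le t}\eta_j^2\Big)\qquad\text{for all }t\le T .$$

*(b) If $\beta_2\le\beta_1$, then $\beta_1\ge q$. There are a convex 1-Lipschitz function on $\mathbb R$, a minimizer $y^*$ and a starting point with $|y_1-y^*|\le C$ such that*
$$|y_T-y^*|\ge cT\eta_T\quad\text{and}\quad f(y_T)-f(y^*)\ge c\,\eta_T(\beta_1/q)^T.$$

**Corollary 3.4.** *Run (2) for $T$ steps with $\epsilon=0$ and $\eta_t\equiv1/\sqrt T$. Let $\mathcal F_r$ be the class of convex 1-Lipschitz functions on Euclidean spaces that have a minimizer within distance $r$ of $y_1$. The following are equivalent.*

1. *$\beta\in\Omega$.*
2. *For every $r$, uniformly over $\mathcal F_r$, $\max_{t\le T}\|y_t-y_1\|=\mathcal O(1)$ and $R_T=\mathcal O(\sqrt T)$.*
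3. *For every $r$, uniformly over $\mathcal F_r$, $\max_{t\le T}\|y_t-y_1\|=\mathcal O(1)$ and $R_T=o(T)$.*

Both statements are proved in Appendix A.3.

### 3.4 Componentwise Second Moments

On $\mathcal M=\otimes_{p=1}^Q\mathcal M_p$, one may apply (2) separately in each component, with its own $n_t^p$. A component with $n_t^p=0$ does not move. With fixed parameters, this variant has a $\sqrt T$ bound for smooth objectives, but no such bound in terms of $G$, $D$ and $\zeta$ alone.

**Proposition 3.5.** *Consider the componentwise variant with $\epsilon=0$ and admissible learning rates.*

*(a) Let $\max(\beta_1,\beta_2)<q$, and let Assumptions 1 and 2 hold. Suppose that $f$ is $C^2$ with $\|\mathrm{Hess}f\|\le L$ on $B$, and that the path lies in $B$. Then, with $C$ depending only on $\beta$ and $Q$,*
$$R_T\le CD\Big(\frac{GD}{\eta_T}+L\sum_{t\le T}\eta_t+G\Big).$$

*(b) For every $\beta$, the conclusion of Theorem 3.3(a) holds for this variant on $\mathbb R^{T+1}\times\mathbb R^{T+1}$.*

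See Appendix A.4 for the proof.

## 4 Conclusion

Radan does not need parameter schedules to converge on a geodesically convex objective. With constant parameters in $\Omega$, it attains the optimal order $GD\sqrt{\zeta T}$ without projections. Outside $\Omega$, it loses either sublinear regret or bounded iterates.

## 5 Limitation

The constants depending on $\beta$ are not optimized. Assumption 1 bounds the Hessian on both sides, while the cosine inequality used in [1] is one-sided. On the balls described in Section 2.2, both hold with the same $\zeta$. We assume exact gradients, and the results apply to a clustering loss only where it is geodesically convex.

The negative results take $\epsilon=0$, and the stalling examples have dimension growing with $T$. On the surface $\beta_1=q\ge\beta_2$, we prove that boundedness fails but do not determine the order of the regret.

## A Proofs of Theorems

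### A.1 Proof of Theorem 3.1

#### A.1.1 Conventions and Lemmas

Parallel transport along the path is an isometry, so we regard all tangent vectors at the iterates as elements of one Euclidean space. Write
$$\Delta_t=f(y_t)-f(y^*),\quad \Phi_t=\Phi(y_t),\quad X_t=\mathrm{grad}\,\Phi(y_t)=-\mathrm{Log}_{y_t}y^*,\quad I_t=\langle g_t,X_t\rangle,$$
$$N_t=\sqrt{n_t}+\epsilon,\qquad \ell_t=\alpha_t\|u_t\|,\qquad S_K=\sum_{k=0}^Kh_k\rho^k .$$
Let $M_0=\sum_k|h_k|\rho^k$ and $M_1=\sum_kk|h_k|\rho^k$, so that $\Lambda=A(M_0+M_1)$. While the path is in $B$, Assumption 2 gives
$$0\le\Delta_t\le I_t\le D\|g_t\|,\qquad \Delta_t\le\Delta_{t+1}+\|g_t\|\ell_t,\qquad N_t\le\bar G.\tag{6}$$

We use three lemmas, proved in A.1.3.

**Lemma 1.** *If $\beta_2\le\beta_1<q$, then $\beta\in\Omega$. If $\beta_2>\beta_1$, then $h_0>0$, and the $h_k$ are nonnegative up to some index and strictly negative afterwards. For every $\beta\in\Omega$, all $S_K$ are nonnegative.*

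**Lemma 2.** *If $\max(\beta_1,\beta_2)<q$, then $N_{t+1}\ge qN_t$, $\|g_{t-k}\|\le A\rho^kN_t$ for $0\le k<t$, and $\ell_t\le AM_0\eta_t$.*

**Lemma 3.** *Admissible learning rates satisfy $\sum_{j=t-k}^{t-1}\eta_j\le2k\eta_t$ for $0\le k<t$.*

#### A.1.2 Proof Details

*Step 1: one iteration.* Taylor's formula along the $t$-th segment gives
$$\alpha_t\langle u_t,X_t\rangle\le\Phi_t-\Phi_{t+1}+\tfrac12\zeta A^2M_0^2\eta_t^2 .$$
Integrating $\mathrm{Hess}\,\Phi$ along the path and using Lemmas 2 and 3, we get
$$\|X_t-X_{t-k}\|\le\zeta\sum_{j=t-k}^{t-1}\ell_j\le2\zeta AM_0k\eta_t.$$
Since $\alpha_t\|g_{t-k}\|\le A\rho^k\eta_t$, it follows that
$$\alpha_t\Big|\langle u_t,X_t\rangle-\sum_{k<t}h_kI_{t-k}\Big|\le\sum_{k<t}|h_k|\,\alpha_t\|g_{t-k}\|\,\|X_t-X_{t-k}\|\le2\zeta A^2M_0M_1\eta_t^2 .$$
Therefore
$$\alpha_t\sum_{k<t}h_kI_{t-k}\le\Phi_t-\Phi_{t+1}+\zeta A^2M_0\big(\tfrac12M_0+2M_1\big)\eta_t^2.\tag{7}$$

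*Step 2: the total weight of one gradient.* Fix $s\le T$. Let $w_s,\dots,w_T$ be positive with $qw_{t+1}\le w_t$, and set $w_{T+1}=0$. For $s\le j\le T$, summation by parts and Lemma 1 give
$$\sum_{k=0}^{T-j}h_kw_{j+k}=\sum_{k=0}^{T-j}S_k\,q^k\,(w_{j+k}-qw_{j+k+1})\ \ge\ h_0(w_j-qw_{j+1})\ \ge\ 0 .$$
Multiply by $I_j\ge\Delta_j\ge0$ and sum over $j$. For $j<T$, (6) implies
$$qw_{j+1}\Delta_j\le qw_{j+1}\Delta_{j+1}+w_j\|g_j\|\ell_j.$$
Since $\sigma=(1-q)h_0$, we obtain
$$\sum_{t=s}^Tw_t\sum_{k=0}^{t-s}h_kI_{t-k}\ \ge\ \sigma\sum_{t=s}^Tw_t\Delta_t-h_0\sum_{t=s}^Tw_t\|g_t\|\ell_t.\tag{8}$$

*Step 3: summation.* Take $w_t=\omega_t\alpha_t$, where either $\omega_t\equiv1$ or $\omega_t=1/\eta_t$. Both choices satisfy $qw_{t+1}\le w_t$ by Lemma 2. Since $h_0\le M_0$, we have $h_0\alpha_t\|g_t\|\ell_t\le A^2M_0^2\eta_t^2$. Also $\zeta\ge1$ and $\frac32M_0^2+2M_0M_1\le2(M_0+M_1)^2$. Thus (7) and (8) with $s=1$ yield
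$$\sigma\sum_{t=1}^T\omega_t\alpha_t\Delta_t\le\sum_{t=1}^T\omega_t\big(\Phi_t-\Phi_{t+1}+2\zeta\Lambda^2\eta_t^2\big).\tag{9}$$

Choose $\omega_t=1/\eta_t$. The left side is at least $\sigma R_T/\bar G$. With the convention $1/\eta_0=0$,
$$\sum_{t=1}^T\frac{\Phi_t-\Phi_{t+1}}{\eta_t}\le\sum_{t=1}^T\Phi_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\le\frac{D^2}{2\eta_T}.\tag{10}$$
This proves (5). The remaining claims follow from $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. ∎

#### A.1.3 Proof of Lemmas

*Proof of Lemma 1.* Suppose that $\beta_2\le\beta_1<q$, and put $a=\beta_1\rho$ and $b=\beta_2\rho$. Expanding $H$ gives
$$S_K=(1-\beta_1)\sum_{k\le K}a^k+\beta_2(1-\beta_2)\Big(b^K-(\rho-1)\sum_{k<K}b^k\Big)\ge\big(1-\beta_1-\beta_1(\rho-1)\big)\sum_{k\le K}a^k .$$
The last expression equals $1-a^{K+1}>0$. Letting $K\to\infty$ gives $H(\rho)\ge0$, so $\beta\in\Omega$.

Suppose that $\beta_2>\beta_1$. By (3), $h_k/\beta_2^k$ is nonincreasing for $k\ge1$ and has a negative limit. This gives the sign pattern. Hence $S_K$ first increases and then decreases. For $\beta\in\Omega$ its limit is $H(\rho)\ge0$, so $S_K\ge\min(h_0,H(\rho))\ge0$. ∎

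*Proof of Lemma 2.* The first claim follows from $n_{t+1}\ge\beta_3n_t$. Next, $\|z_t\|\le N_t/\sqrt{1-\beta_3}$ and $(1+\beta_2)g_t=z_t+\beta_2g_{t-1}$. If $\|g_{t-1}\|\le AN_{t-1}$, then
$$(1+\beta_2)\|g_t\|\le\big((1-\beta_3)^{-1/2}+\beta_2\rho A\big)N_t=(1+\beta_2)AN_t .$$
Induction from $g_0=0$ gives $\|g_t\|\le AN_t$. Consequently $\|g_{t-k}\|\le A\rho^kN_t$ and $\|u_t\|\le AM_0N_t$. ∎

*Proof of Lemma 3.* Let $k\ge1$ and $n=t-1$. For $j\le t$ we have $\eta_j\le\eta_t\sqrt{t/j}$. The mean of $j^{-1/2}$ over the last $k$ indices in $\{1,\dots,n\}$ is at most its mean over all of them. That mean is at most $(2\sqrt n-1)/n\le2/\sqrt{n+1}$. ∎

### A.2 Proof of Theorem 3.2

*Part (a).* If the first $t$ segments lie in $B$, then (9) with $\omega\equiv1$ gives
$$\Phi_{t+1}+\frac\sigma{\bar G}\sum_{j\le t}\eta_j\Delta_j\le\Phi_1+2\zeta\Lambda^2\sum_{j\le t}\eta_j^2.\tag{11}$$
For $t\le T$, the right side is at most $D^2/8+D^2/8$. Thus $d(y_{t+1},y^*)\le D/\sqrt2<3D/4$. Every segment has length at most $\Lambda\eta_1\le D/4$. So the first segment lies in $B$, and by induction the first $T$ do. Taking $t=T$ in (11) gives $R_T\le\bar GD^2/(4\sigma\eta_1)$, which is the stated bound.

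*Part (b).* Suppose that the first $t$ segments lie in $B$. Sum (7) over the iterations $s,\dots,t$ and apply (8) with $w=\alpha$. The terms involving gradients from before time $s$ have total absolute value at most
$$\sum_{j=s}^t\ \sum_{k>j-s}|h_k|A\rho^kD\eta_j\le AM_1D\eta_s\le\Lambda D\eta_s .$$
Hence
$$\Phi_{t+1}\le\Phi_s+\Lambda D\eta_s-\sum_{j=s}^t\eta_j\Big(\frac{\sigma\Delta_j}{\bar G}-2\zeta\Lambda^2\eta_j\Big).\tag{12}$$

For $0<r<D$, let $B_r$ be the closed ball of radius $r$ about $y^*$. By compactness, there is $\mu(r)>0$ with $f-f(y^*)\ge\mu(r)$ on $B\setminus B_r$. Suppose that
$$4\zeta\Lambda^2\eta_s\le\sigma\mu(r)/\bar G\tag{13}$$
and that $y_s,\dots,y_t\notin B_r$. Each summand in (12) is then at least $\sigma\mu(r)\eta_j/(2\bar G)$. If also $y_{s-1}\in B_r$, we conclude that
$$d^2(y_j,y^*)\le(r+\Lambda\eta_{s-1})^2+2\Lambda D\eta_s\qquad(s\le j\le t+1).\tag{14}$$

First take $r=D/2$. Choose $\eta\le D/(16\Lambda)$ so that (13) holds for $s=1$. The right side of (14) is then below $(3D/4)^2$, and every segment is shorter than $D/4$. Induction keeps the whole path in $B$.

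Now let $\eta$ be arbitrary, with the whole path in $B$, and fix any $r\in(0,D)$. Condition (13) holds for large $s$. Since $\sum\eta_j=\infty$, (12) forces infinitely many visits to $B_r$. Then (14) gives $\limsup_t d(y_t,y^*)\le r$. Thus $y_t\to y^*$.

Because $\Phi_t\to0$, the middle sum in (10) is $o(\sqrt T)$. Moreover, $\mathrm{Hess}\,\Phi(y^*)$ is the identity, so the supremum of $\|\mathrm{Hess}\,\Phi\|$ on the $t$-th segment tends to $1$. Dominated convergence in the sum over $k$ in Step 1 shows that (7) holds with $1+o(1)$ in place of $\zeta$. Step 3 then gives $\sigma R_T/\bar G\le(4\Lambda^2\eta+o(1))\sqrt T$. ∎

### A.3 Proof of Theorem 3.3

#### A.3.1 Proof Details

For part (a), we find a periodic pattern of step sizes in which one gradient per period receives a slightly negative total weight. This weight will cancel the progress made by all the other gradients in a direction of descent.

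Fix a period $P\ge3$, and let $\equiv$ denote congruence modulo $P$. For a $P$-periodic sequence $a$, let $\nu(a)$ be the unique periodic solution of
$$\nu_t=\beta_3\nu_{t-1}+(1-\beta_3)\big((1+\beta_2)^2a_t+\beta_2^2a_{t-1}\big).$$
This is the stationary second moment for orthogonal gradients with squared norms $a_t$. Since $(1+\beta_2)^2>\beta_2^2$, the map $\nu$ is a linear bijection of $\mathbb R^P$. Call $w=\nu(a)^{-1/2}$ a *profile* if all $a_t>0$. The set of profiles is open, connected and invariant under shifts, and it contains the positive constants.

Define
$$W_{s,K}(w)=\sum_{k=0}^Kh_kw_{s+k},\qquad W_s(w)=\lim_{K\to\infty}W_{s,K}(w).$$
The map $w\mapsto W(w)$ is circulant, with eigenvalues $H(\xi)$ for $\xi^P=1$. For $|\xi|=1$ we have $\mathrm{Re}(1-\beta_1\xi)>0$ and
$$\mathrm{Re}\big[(1-\xi)(1-\beta_2\bar\xi)\big]=(1+\beta_2)(1-\mathrm{Re}\,\xi)\ge0.$$
So $\mathrm{Re}\,H(\xi)>0$, and $W$ is a linear bijection of $\mathbb R^P$. It fixes constant sequences.

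The next lemma turns suitable profiles into a convex function. It is stated for $Q$ components, and the case $Q=1$ is recursion (2).

**Lemma 4.** *Let $\bar w^1,\dots,\bar w^Q$ be profiles with the following properties.*

*(i) For each $p$, $W_{s,K}(\bar w^p)>0$ for all $s$ and $K$, and $W_s(\bar w^p)>0$ for all $s\not\equiv0$.*

*(ii) Arbitrarily close to $(\bar w^p)_p$ there are profiles $(w^p)_p$ that admit periodic sequences $b^p$ with*
$$\sum_{s=1}^Pb_s^pW_s(w^p)=0\ \text{ for each }p,\qquad\sum_{p=1}^Qb_s^p\ge1\ \text{ for each }s.$$

*Then the conclusion of Theorem 3.3(a) holds on $(\mathbb R^{T+1})^Q$ for Radan with one second moment per component.*

*Part (a).* Let $\beta_2>\beta_1$ and $\beta\notin\Omega$. If $\beta_2\ge q$, then $S_K\to-\infty$ by (3). Otherwise $S_K\to H(\rho)<0$. In either case, fix $K\ge1$ with $S_K<0$ and put $P=K+2$.

Let $a$ be the indicator of $t\equiv-1$, and let $w=\nu(a)^{-1/2}$. Then $w_k=\rho^kw_0$ for $0\le k\le K$. By the sign pattern in Lemma 1, $h_k<0$ for all $k>K$. Hence $W_0(w)<w_0S_K<0$. A small positive perturbation of $a$ gives a profile with $W_0<0$.

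Constant profiles have $\min_sW_s>0$, so by connectedness some profile has $\min_sW_s=0$. Shift it so that $W_0=0$. Since $W$ is a linear bijection and the profiles form an open set, we can perturb it to a profile $\bar w$ with
$$W_0(\bar w)=0,\qquad W_s(\bar w)>0\quad(s\not\equiv0).$$

For each $s$, the partial sums of $\sum_kh_k\bar w_{s+k}$ start positive, are nondecreasing at first, and then decrease strictly to a nonnegative limit. This proves (i). There are also profiles $w$ arbitrarily close to $\bar w$ with $W_0(w)<0$. For these, take $b_s=1$ for $s\not\equiv0$ and
$$b_0=\frac{1}{|W_0(w)|}\sum_{s=1}^{P-1}W_s(w).$$
This is at least $1$ when $w$ is close to $\bar w$, which proves (ii). Lemma 4 with $Q=1$ completes part (a).

*Part (b).* Lemma 1 gives $\beta_1\ge q>0$. Put $\vartheta=(1-\beta_2)\beta_2/\beta_1<1$, and fix $t_0$ with $1-\beta_1^{t_0}>\vartheta$. Feed (2) the scalar gradients $g_t=1$ for $t\le t_0$ and $g_t=0$ afterwards. By (3),
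$$\sum_{k<t}h_k=1-\beta_1^t+(1-\beta_2)\beta_2^t\ge1-\beta_1\qquad(t\ge1).\tag{15}$$
Thus $u_t>0$ for $t\le t_0$. For $k\ge1$,
$$u_{t_0+k}=\beta_1^k(1-\beta_1^{t_0})-(1-\beta_2)\beta_2^k(1-\beta_2^{t_0})\ge(1-\beta_1^{t_0}-\vartheta)\beta_1^k .$$
Since $z_t=0$ for $t>t_0+1$, we have $n_t\le C\beta_3^t$. Therefore $y_t-y_{t+1}\ge c\,\eta_t(\beta_1/q)^t$ for all $t$.

For $T\ge2t_0+2$, let $f$ be the distance to the interval
$$\big[\tfrac12(y_{T-1}+y_T),\ \tfrac12(y_{t_0}+y_{t_0+1})\big],$$
and let $y^*$ be the right endpoint. The derivatives of $f$ at $y_1,\dots,y_{T-1}$ are the prescribed gradients, so $y_1,\dots,y_T$ is the run of Radan on $f$. The first $t_0$ steps have bounded total length, which bounds $|y_1-y^*|$. The later steps give $|y_T-y^*|\ge cT\eta_T$. Finally, $f(y_T)=\frac12(y_{T-1}-y_T)$. ∎

*Proof of Corollary 3.4.* In Euclidean space, $\zeta=1$ for every $D$. So for $\beta\in\Omega$, (11) holds with no condition on the path, and its right side is at most $r^2/2+2\Lambda^2$. Thus 1 implies 2. Clearly 2 implies 3. If $\beta\notin\Omega$, Theorem 3.3 gives a fixed $r$ for which either $R_T\ge cT$ or $|y_T-y^*|\ge c\sqrt T$, so 3 fails. ∎

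#### A.3.2 Proof of Lemma 4

We prescribe the gradients, compute the resulting iterates, and then construct a convex function with these gradients.

The parameters are chosen in the following order. First choose a small $\gamma>0$. Then choose $w^p$ and $b^p$ as in (ii), with $\|w^p-\bar w^p\|_\infty\le\gamma^3$. Finally choose a small $\delta>0$, with $\delta\|b^p\|_\infty\le\gamma$ in particular. The constants $\theta$ and $C$, and those implicit in $\mathcal O(\cdot)$, depend only on $\beta$ and the $\bar w^p$. Constants $C'$ may also depend on the $b^p$. No choice depends on $T$ or on the learning rates. We repeatedly use $\eta_{t+1}\le\eta_t\le\sqrt2\,\eta_{t+1}$.

In Steps 1–4 we work in one component and omit $p$.

*Step 1: the gradients.* Define a symmetric array $\Gamma$ with off-diagonal entries
$$\Gamma_{t-1,t}=\begin{cases}-\gamma^3,&t\equiv0\text{ or }1,\\-\gamma,&\text{otherwise,}\end{cases}\qquad\Gamma_{t,t+2}=\gamma^2\quad(t\equiv0),$$
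and all other off-diagonal entries zero. Choose the periodic diagonal so that $w_t^{-2}=\beta_3w_{t-1}^{-2}+(1-\beta_3)Z_t$, where
$$Z_t=(1+\beta_2)^2\Gamma_{tt}+\beta_2^2\Gamma_{t-1,t-1}-2\beta_2(1+\beta_2)\Gamma_{t-1,t}+\delta^2\big((1+\beta_2)b_t-\beta_2b_{t-1}\big)^2 .$$
This linear system has a unique solution. If $\bar w=\nu(\bar a)^{-1/2}$, then $\Gamma_{tt}=\bar a_t+\mathcal O(\gamma)$.

For small $\gamma$, the matrix $(\Gamma_{st})_{1\le s,t\le T}$ has positive diagonal, is diagonally dominant, and has norm at most $C$. It is therefore the Gram matrix of vectors $\hat g_1,\dots,\hat g_T\in\mathbb R^T$. Prescribe
$$g_t=(\hat g_t,\ \delta b_t)\in\mathbb R^T\times\mathbb R .$$

*Step 2: the step sizes.* For $t\ge2$ we have $\|z_t\|^2=Z_t$. Hence
$$n_tw_t^2=1-\beta_3^{t-1}w_t^2\,(w_1^{-2}-n_1).$$
Here $n_1=(1-\beta_3)(1+\beta_2)^2\bar a_1+\mathcal O(\gamma)$, and the main term lies strictly between $0$ and $\bar w_1^{-2}$. So $1/C\le n_1w_1^2<1$ for small $\gamma$.

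The sequence $\beta_3^{t-1}w_t^2$ is nonincreasing because $Z_t\ge0$. Thus $n_tw_t^2$ is nondecreasing and stays in $[1/C,1]$. Consequently
$$\alpha_t=\lambda_tw_t,\qquad\text{with }\lambda_t\text{ nonincreasing and }\eta_t\le\lambda_t\le C\eta_t .$$

For $r<t$, let $V_{r,t}=\sum_{j=r}^{t-1}h_{j-r}\alpha_j$. By summation by parts, $V_{r,t}/\lambda_r$ is a convex combination of $W_{r,0}(w),\dots,W_{r,t-r-1}(w)$. Each of these differs from its value at $\bar w$ by at most $\gamma^3\sum_k|h_k|$. So (i) provides $\theta>0$ such that, for small $\gamma$,
$$-C\gamma^3\eta_r\le V_{r,t}\le C\eta_r\ \text{ always},\qquad V_{r,t}\ge2\theta\eta_r\ \text{ if }r\not\equiv0\text{ or }t\le r+2.\tag{16}$$

*Step 3: the iterates.* Define $y_t=(\hat y_t,x_t)$ by
$$\hat y_t=\theta\eta_1\hat g_1-\sum_{r<t}V_{r,t}\,\hat g_r,\qquad x_t=\delta\sum_{j=t}^T\lambda_jw_j\sum_{k<j}h_kb_{j-k}.$$
These points satisfy $y_{t+1}=y_t-\alpha_tu_t$.

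The sequence $w_j\sum_{k\ge0}h_kb_{j-k}$ is periodic in $j$. Its sum over a period is $\sum_sb_sW_s(w)=0$. Truncating the inner sum to $k<j$ changes it by an absolutely summable sequence. The sums of $w_j\sum_{k<j}h_kb_{j-k}$ over intervals are therefore bounded. Summation by parts gives
$$|x_t|\le C'\delta\eta_t.\tag{17}$$

*Step 4: comparison of linear forms.* Let $J_{s,t}=\langle\hat g_s,\hat y_t\rangle$ for $1\le s,t\le T$. We claim that, for small $\gamma$,
$$J_{t,t}\ge\theta\gamma^3\eta_t,\qquad J_{s,t}\le0\quad(s\ne t).\tag{18}$$

For $t=1$ we have $J_{s,1}=\theta\eta_1\Gamma_{s1}$. The claim holds because $\Gamma_{21}<0$ and $\Gamma_{s1}=0$ for $s\ge3$.

For $t\ge2$, absorb the initial point by replacing $V_{1,t}$ with $V_{1,t}-\theta\eta_1$. Then (16) holds with $\theta$ in place of $2\theta$, and
$$J_{s,t}=-\sum_{1\le r<t}\Gamma_{sr}V_{r,t}.$$
There are four cases.

- *$s=t$.* The term $r=t-1$ is at least $\theta\gamma^3\eta_t$. Another term can occur only when $t\equiv2$. In that case the sum is at least $(\theta\gamma-C\gamma^2)\eta_t$.
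- *$s>t$.* A nonzero term requires $r=t-1\equiv0$ and $s=t+1$. It equals $-\gamma^2V_{t-1,t}<0$.
- *$s<t$, with $s\not\equiv0$ or $t\le s+2$.* The term $r=s$ is at most $-\theta\Gamma_{ss}\eta_s$. All other terms together are $\mathcal O(\gamma\eta_s)$.
- *$s\equiv0$ and $t\ge s+3$.* The term $r=s+2$ is at most $-\theta\gamma^2\eta_s/2$. Each term with $r\in\{s-1,s,s+1\}$ is at most $C\gamma^3\eta_s$. Finally, $\Gamma_{s,s-2}=0$ because $P\ge3$.

This proves (18).

*Step 5: the function.* Assemble the components. By (17),
$$\Big|\langle g_s,y_t\rangle-\sum_pJ^p_{s,t}\Big|\le C'\delta^2\eta_t.$$
For small $\delta$, (18) therefore gives
$$\langle g_t,y_t\rangle>\max\Big(0,\ \max_{s\ne t}\langle g_s,y_t\rangle\Big)\qquad(t\le T).$$
Define the convex function
$$f(y)=\max\Big(-\delta,\ \max_{s\le T}\langle g_s,y\rangle\Big).$$
Near $y_t$ it is affine with gradient $g_t$. By induction, Radan started at $y_1$ generates exactly $y_1,\dots,y_T$. Moreover, $f(y_t)>0$ for each $t\le T$.

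Let $y^*$ equal $(0,-2)$ in every component. By (ii), $\langle g_s,y^*\rangle\le-2\delta$ for all $s$. So $f$ equals its minimum $-\delta$ near $y^*$, and $f(y_t)-f(y^*)>\delta$ for all $t\le T$. The bound on $\|y_t-y^*\|^2$ follows from $\|\Gamma\|\le C$, (16) and (17).

The function $f$ is $C$-Lipschitz. Dividing it by $C$ does not change the iterates, since $\epsilon=0$. Finally, convolve $f$ with a sufficiently narrow even mollifier. The result is $C^\infty$, convex and 1-Lipschitz, and it is unchanged near $y^*,y_1,\dots,y_T$. ∎

### A.4 Proof of Proposition 3.5

*Part (a).* Lemma 2 applies in each component, so $\|u_t^p\|\le\Lambda N_t^p$ and the $t$-th step has length at most $\sqrt Q\Lambda\eta_t$. Put
$$e_t=g_t-u_t=\sum_{k<t}h_k(g_t-g_{t-k})+\sum_{k\ge t}h_kg_t .$$
Smoothness and Lemma 3 give $\|e_t\|\le CL\eta_t+G\sum_{k\ge t}|h_k|$. Taylor's formula for $f$ gives
$$\sum_p\frac{\|u_t^p\|^2}{N_t^p}\le\frac{\Delta_t-\Delta_{t+1}}{\eta_t}+C\|e_t\|+CL\eta_t,$$
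where terms with $N_t^p=0$ are read as zero.

Let $E=GD/\eta_T+L\sum_{t\le T}\eta_t+G$. Since $0\le\Delta_t\le GD$, summing as in (10) shows that $\sum_{t,p}\|u_t^p\|^2/N_t^p\le CE$.

Let $U=\sum_{t,p}\|g_t^p\|$. From $N_t^p\le\sum_{k<t}q^k\|z_{t-k}^p\|$ we get $\sum_{t,p}N_t^p\le3U/(1-q)$. The Cauchy–Schwarz inequality now yields
$$U\le\sum_{t,p}\|u_t^p\|+CE\le C\sqrt{EU}+CE.$$
Hence $U\le CE$, and $R_T\le DU$ by (6).

*Part (b).* Apply Lemma 4 with $Q=2$, $P=3$, and both $\bar w^1$ and $\bar w^2$ equal to the constant $1$. Condition (i) follows from (15). Take $w^1=\bar w^1$ and any nearby nonconstant $w^2$. Then $W(w^1)$ is constant and nonzero, while $W(w^2)$ is nonconstant. Their orthogonal complements are distinct planes, which span $\mathbb R^3$. So $(1,1,1)=b^1+b^2$ with $b^p\perp W(w^p)$, which is (ii). ∎

## B Related Work about Adaptive Optimization

Zhang and Sra [9] obtained the rate $GD\sqrt{\zeta/T}$ for the Riemannian subgradient method, which has no momentum or adaptive scaling. Its optimality was conjectured in [10] and proved in [7, 8]. The regret bounds in [1, 3, 4] rely on a nonincreasing effective step size. Convergence with constant parameters is known for RMSprop and Adam on smooth Euclidean problems [11, 12], and Proposition 3.5(a) is in that spirit. For Adan it is known along bounded trajectories on smooth Kurdyka–Łojasiewicz objectives [13]. Theorems 3.1 and 3.2 need no smoothness.

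Several ingredients have earlier sources. Pairing a past gradient with the iterate at which it was computed follows the idea of [4, Lemma 1]. The role of $\beta_1<\sqrt{\beta_3}$ in bounding normalized momentum is familiar from [5]. Lemma 4 draws on maxima of linear forms in new directions [14], periodic gradient patterns [5, 6], and the fitting of a convex function to a prescribed trajectory [15]. Failures related to Proposition 3.5(b) are known for sign-based methods and Muon [16, 17]. To our knowledge, the weight inequality (8), the region (4) and the matching construction in Theorem 3.3(a) are new.
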